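\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{discussion}[theorem]{Discussion}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\op}[1]{\mathord{(}_{#1}}
\newcommand{\cl}[1]{\mathord{)}_{#1}}

\begin{document}
\begin{center}
{\huge Short Proofs of the Computational Power of RNNs}

\bigskip
{\large Claude. Autonomous unpublished manuscript}

\bigskip\bigskip
{\large\bf ABSTRACT}
\end{center}
\noindent
Korsky and Berwick showed that one-layer ReLU networks, and Gated Recurrent Units (GRUs) with infinite edge weights and a nonlinear output, can recognize any intersection of a Dyck language with a regular language when given arbitrary precision. Every context-free language is a homomorphic image of such an intersection. We give short proofs of both theorems from a single lemma about intervals. The Dyck language now takes two ReLU nodes instead of six, and four GRU nodes instead of eight. In both networks a misplaced parenthesis leads into a region that the state cannot leave, and the error analysis for the GRU reduces to moving the starting point of an exact computation. All constructions are explicit.

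\section*{Introduction}
A recurrent network reads its input one symbol at a time, so to check nested structure it must hold a stack in a fixed number of hidden nodes. Korsky and Berwick [1] proved that two standard architectures can do this. Let $D_n$ be the language of balanced words on $n$ types of parentheses, and let $R$ be accepted by a deterministic finite automaton (DFA) with $r$ states. Their main results, Theorems 1.11 and 2.13 of [1], say that $D_n\cap R$ is recognized by a simple ReLU RNN with $6+2nr$ hidden nodes and by a GRU with $8+2nr$ hidden nodes. The GRU has two infinite weights and a nonlinear output.

Storing a stack in the digits of a number, with gaps between the allowed digits, goes back to Siegelmann and Sontag [2]. Moore [3] and Tabor [4] studied the resulting affine maps as language recognizers. After [1], Bhattamishra, Ahuja and Goyal [5] simulated deterministic pushdown automata directly, and Merrill et al.\ [6] simulated multi-stack machines. Both use a multilayer network at each time step. \v{S}\'ima [7] needs only two analog nodes for deterministic pushdown automata, but supplements them with threshold units. These simulations concern other architectures and do not give the bounds above. We know of no proof of the GRU theorem besides the one in [1].

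Most of the work in [1] goes into two tasks. The first is to detect and remember a misplaced parenthesis, which takes four flag nodes in the simple RNN, and two flags and a second, mirrored stack in the GRU. We instead let the faulty value persist: the ReLU stack never returns to its proper range, and a GRU node freezes once it is negative. The second task is to control the errors caused by $\tanh$, which takes three error recurrences and a search for the worst input. We instead charge each error to the initial value of the stack. This is the familiar device of backward error analysis [8], and here it needs one short induction.

We obtain both theorems with the same architectures and accepting sets as [1], and with four fewer nodes in each (Theorems \ref{thm:rnn} and \ref{thm:gru}). From [1] we keep the base $2n+1$ encoding, the two DFA simulations, and the idea of running the GRU at a shrinking scale set by two decaying nodes. Everything we use from that paper is proved again below.

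\section{Simple RNNs}
We use the model of [1]. A \emph{simple RNN} starts from a chosen state $h_0$ and computes, in exact arithmetic,
\[
h_t=\ReLU(W_xx_t+W_hh_{t-1}+b_h),\qquad o_t=W_oh_t+b_o\in\mathbb R,
\]
where $x_t$ is the one-hot vector of the $t$th input symbol. For $S\subseteq\mathbb R$, its \emph{$S$-language} is the set of words whose final output lies in $S$. Regular languages are handled by a classical construction [9], in the form given in [1].

\begin{lemma}\label{lem:dfa}
If $R\subseteq\Sigma^*$ has a DFA with $r$ states, then some simple RNN with $|\Sigma|r$ hidden nodes outputs $0$ on $R$ and $1$ elsewhere.
\end{lemma}

\begin{proof}
Let $\delta$ be the transition function. Take a node $(q,a)$ for each state $q$ and symbol $a$, with
\[
h_{(q,a),t}=\ReLU\Big(x_{a,t}-1+\sum_{(p,b):\,\delta(p,a)=q}h_{(p,b),t-1}\Big).
\]
Let $h_0$ be one-hot at any node of the initial state. By induction, for $t\ge1$ the vector $h_t$ is one-hot at the pair formed by the current state and the last symbol. Output the sum of the nodes of all rejecting states.
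\end{proof}

From now on $\Sigma=\{\op1,\dots,\op n,\cl1,\dots,\cl n\}$ with $n\ge1$. Call a word \emph{legal} if it is a prefix of a word in $D_n$. Put $B=2n+1$ and $y_0=1/(2B)$, and define the mutually inverse push and pop maps
\[
f_{\op i}(s)=\frac{s+2i}{B},\qquad f_{\cl i}(s)=Bs-2i.
\]
For $w=w_1\dots w_t$ write $f_w=f_{w_t}\circ\dots\circ f_{w_1}$. The next lemma is all we need to know about stacks. It allows a whole interval of starting points, which will matter in Section 2.

\begin{lemma}\label{lem:stack}
Let $0<y<1/B$ and let $w$ be legal.
\begin{itemize}
\item[(a)] If $w\in D_n$ then $f_w(y)=y$. Otherwise $2/B<f_w(y)<1$.
\item[(b)] If $a\in\Sigma$ and $wa$ is not legal, then $f_{wa}(y)\notin[-1,2]$.
\end{itemize}
\end{lemma}

\begin{proof}
Deleting an adjacent pair $\op i\cl i$ does not change $f_w$, so we may assume that $w$ consists of opening parentheses only. Let $j$ be the type of the last one, with $j=0$ if there is none. Each $f_{\op i}$ maps $(0,1)$ onto $I_i=(2i/B,(2i+1)/B)\subseteq(0,1)$, and $y\in I_0=(0,1/B)$. Hence $f_w(y)\in I_j$, and (a) follows. In (b) we have $a=\cl i$ with $i\ne j$, so $f_a(I_j)=(2(j-i),\,2(j-i)+1)$ misses $[-1,2]$.
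\end{proof}

It therefore suffices to build a network that applies $f_a$ on $(0,1)$ and never returns to $[-1,2]$ after leaving it. Take two hidden nodes, with $h_0=[B+y_0\ \ 0]^T$, $b_h=0$, and
\[
W_h=\begin{bmatrix}B&B\\ 1/B-B&1/B-B\end{bmatrix}.
\]
The column of $W_x$ for $\op i$ is $[-B^2\ \ \ B^2+B-1+2i/B]^T$, and the column for $\cl i$ is $[B-B^2-2i\ \ \ 0]^T$. Set
\[
s_t=h_{1,t}+h_{2,t}-B,\qquad o_t=s_t-y_0,
\]
so that $s_0=y_0$. Writing $s=s_{t-1}$ and $a=w_t$, and using $h_{t-1}\ge0$, these weights give
\begin{equation}\label{eq:rnn}
s_t=\begin{cases}
\ReLU(Bs)+\ReLU\big(B-Bs+f_a(s)\big)-B, & a=\op i,\\[2pt]
\ReLU\big(B+f_a(s)\big)-B, & a=\cl i.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:trap}
If $s\in(0,1)$ then $s_t=f_a(s)$. If $s\notin[-1,2]$ then $s_t\notin[-1,2]$.
\end{lemma}

\begin{proof}
For $s\in(0,1)$ every argument of $\ReLU$ in \eqref{eq:rnn} is positive, so $s_t=f_a(s)$. For $s>2$ both lines give $s_t\ge Bs-B>2$. For $s<-1$ the first line gives $s_t\ge f_a(s)-Bs>B-1/B>2$, and the second gives $s_t=-B<-1$.
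\end{proof}

\begin{theorem}\label{thm:rnn}
Let $L=D_n\cap R$, where $R$ has a DFA with $r$ states. Then $L$ is the $\{0\}$-language of a simple RNN with $2+2nr$ hidden nodes.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:stack} and \ref{lem:trap}, after a word $w$ of length $t$ we have $s_t=f_w(y_0)\in(0,1)$ if $w$ is legal, and $s_t\notin[-1,2]$ if it is not. So $o_t=0$ exactly when $w\in D_n$, and $o_t$ never equals $-1$. Run the network of Lemma \ref{lem:dfa} alongside this one and add the two outputs. The sum vanishes exactly on $D_n\cap R$.
\end{proof}

\begin{discussion}\label{dis:cfl}
Adding four idle nodes gives Theorem 1.11 of [1] as stated there. The link with pushdown automata is the Chomsky--Sch\"utzenberger theorem [10]: every context-free language equals $\varphi(D_n\cap R)$ for some $n$, some regular $R$ and some homomorphism $\varphi$, which may erase symbols. This is the ``relabeling'' of [1]. Both there and here, the network reads the word of parentheses and not its image under $\varphi$.

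The relabeling cannot be omitted from the theorem, as a counting argument in the style of Moore [3] shows. Consider the context-free language of words $p_1\#\cdots\#p_j\$q$ in which the $p_i$ and $q$ are binary and $q$ is the reversal of some $p_i$. Suppose it is the $\{0\}$-language of a simple RNN with $m$ nodes, and let $h$ be the state after the symbol $\$$. Fix $q\in\{0,1\}^k$ and an on/off pattern for the $mk$ ReLU evaluations made while reading $q$. Their arguments and the final output are then affine in $h$. Over all choices this gives $N\le2^{(m+1)k}(mk+1)$ affine functions, whose signs determine which $q$ are accepted from $h$. These functions have $O(N^m)=2^{O(k)}$ sign patterns on $\mathbb R^m$. But all $2^{2^k}$ subsets of $\{0,1\}^k$ must occur, which is impossible for large $k$.
\end{discussion}

\section{Gated RNNs}
A \emph{GRU} starts from a chosen state $h_0$ and computes
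\begin{align*}
z_t&=\sigma(W_zx_t+U_zh_{t-1}+b_z),\\
r_t&=\sigma(W_rx_t+U_rh_{t-1}+b_r),\\
h_t&=z_t\odot h_{t-1}+(1-z_t)\odot\tanh\big(W_hx_t+U_h(r_t\odot h_{t-1})+b_h\big),
\end{align*}
together with a real output $o_t$ that is a function of $h_t$. Here $\sigma(x)=1/(1+e^{-x})$ and $\odot$ is the entrywise product. As in [1], entries of $U_z$ may be infinite. Thus $\sigma(-\infty\cdot x)$ is $0$ for $x>0$ and $1$ for $x<0$. Its value at $x=0$ will not matter, and we take it to be $1/2$.

Weights that we do not mention are zero. Since the inputs are one-hot, we can make any gate take a prescribed value in $(0,1)$ on each symbol, by placing $\sigma^{-1}$ of that value in $W_z$ or $W_r$. We again begin with regular languages, condensing the construction of [1].

\begin{lemma}\label{lem:dfagru}
If $R\subseteq\Sigma^*$ has a DFA with $r$ states, then some GRU with $|\Sigma|r$ hidden nodes, finite weights and a linear output gives $0$ on $R$ and $1$ elsewhere.
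\end{lemma}

\begin{proof}
Index the nodes by pairs $(q,a)$. Represent the state $q$ by the vector $e_q$ that is $1/4$ on the nodes $(q,\cdot)$ and $0$ elsewhere. Let $z_t=1/2$. On the symbol $a$, let $r_t$ be the vector $\rho_a$ that is $2/3$ on the nodes $(\cdot,a)$ and $1/3$ elsewhere. The vectors $\rho_a\odot e_q$ are linearly independent, since they are the columns of a block diagonal matrix with positive definite blocks $(I+\mathbf 1\mathbf 1^T)/12$. So we can choose $U_h$ with
\[
U_h(\rho_a\odot e_q)=\tanh^{-1}(2e_{\delta(q,a)}-e_q)\qquad\text{for all }q,a,
\]
the entries of $2e_{\delta(q,a)}-e_q$ being in $(-1,1)$. Then reading $a$ takes $e_q$ to $e_{\delta(q,a)}$. Start from the vector of the initial state, and output $4/|\Sigma|$ times the sum of the nodes of all rejecting states.
\end{proof}

For $D_n$ we use four nodes, $h_t=[c_t\ \ c'_t\ \ u_t\ \ v_t]^T$. The first two set the scale, $u_t$ holds the stack, and $v_t$ watches for a value above $2$. Write $f_a(s)=\alpha_as+\beta_a$, so that $\alpha_a\in\{1/B,B\}$ and $|\beta_a|<B$. Let
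\[
h_0=[1\ \ 1\ \ y_0\ \ 1]^T,\qquad o_t=\frac{\min(u_t,v_t)}{c_t},
\]
and on the symbol $a=w_t$ let
\[
z_t=\begin{bmatrix}1/B\\1/B\\ \sigma(-\infty\cdot u_{t-1})\\ \sigma(-\infty\cdot v_{t-1})\end{bmatrix},\qquad
r_t=\frac1{2B}\begin{bmatrix}B+\beta_a\\B-\beta_a\\ \alpha_a\\B\end{bmatrix},\qquad
U_h=\begin{bmatrix}0&0&0&0\\0&0&0&0\\1&-1&2&0\\2/B-1&2/B+1&-2&0\end{bmatrix}.
\]
The first two rows give $c_t=c'_t=B^{-t}$. Put $s=f_a(u_{t-1}/c_{t-1})$. The third entry of $U_h(r_t\odot h_{t-1})$ is $(\beta_ac_{t-1}+\alpha_au_{t-1})/B=c_ts$, and the third and fourth entries sum to $2c_t$. Hence
\begin{equation}\label{eq:gru}
u_t=\tanh(c_ts),\qquad v_t=\tanh\big(c_t(2-s)\big)\qquad\text{whenever }u_{t-1},v_{t-1}>0.
\end{equation}
If either of these two nodes becomes negative, its update gate equals $1$ from then on, so it keeps that value forever.

Because of the $\tanh$, the ratio $u_t/c_t$ drifts away from $f_w(y_0)$. It is nevertheless the exact value of $f_w$ at another starting point to which Lemma \ref{lem:stack} applies.

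\begin{lemma}\label{lem:back}
After a legal word $w$ of length $t$, we have $0<u_t<v_t$ and $u_t/c_t=f_w(y_t)$ for some $y_t\in[c_ty_0,\,y_0]\subset(0,1/B)$.
\end{lemma}

\begin{proof}
This holds for $t=0$. For $t\ge1$, the induction hypothesis shows that \eqref{eq:gru} applies with $s=f_w(y_{t-1})$. Lemma \ref{lem:stack}(a) gives $0<s<1$, so $0<u_t<v_t$. Since $x-x^3/3\le\tanh x\le x$ for $x\ge0$,
\[
0\le f_w(y_{t-1})-u_t/c_t\le c_t^2/3.
\]
The map $f_w$ is affine with slope at least $B^{-t}=c_t$, so $y_t=f_w^{-1}(u_t/c_t)$ satisfies $0\le y_{t-1}-y_t\le c_t/3$. Finally $y_{t-1}\ge c_{t-1}y_0=c_t/2$, and therefore $y_0\ge y_t\ge c_t/6\ge c_ty_0$.
\end{proof}

\begin{theorem}\label{thm:gru}
Let $L=D_n\cap R$, where $R$ has a DFA with $r$ states. Then $L$ is the $(0,(2n+1)^{-1})$-language of a GRU with $4+2nr$ hidden nodes.
\end{theorem}

\begin{proof}
On a legal word $w$, Lemma \ref{lem:back} gives $o_t=f_w(y_t)$. By Lemma \ref{lem:stack}(a) this is less than $1$, and it lies in $(0,1/B)$ exactly when $w\in D_n$.

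On any other word, consider the first symbol at which the prefix stops being legal. By Lemmas \ref{lem:back} and \ref{lem:stack}(b), equation \eqref{eq:gru} applies at that step with $s\notin[-1,2]$. One of $u,v$ therefore becomes negative and stays so, and the final output is negative.

Run the GRU of Lemma \ref{lem:dfagru} alongside this one and subtract its output from $o_t$. This changes nothing on $R$ and makes the output negative elsewhere. The result lies in $(0,1/B)$ exactly on $D_n\cap R$.
\end{proof}

\begin{discussion}
Adding four idle nodes gives Theorem 2.13 of [1], with relabeling understood as in Discussion \ref{dis:cfl}. We have asked no more of the model than [1] does. Each construction has exactly two infinite weights, in different rows of $U_z$, and ours become $+\infty$ if we store $-u_t$ and $-v_t$. Since $\min(u,v)=(u+v-|u-v|)/2$, each output function uses one absolute value and one division, and is otherwise affine.
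\end{discussion}

\section{Suggestions for Further Research}
Korsky and Berwick ask whether the infinite weights can be removed from the GRU, and we have not settled this. The obstacle in our construction is that a node must freeze in response to a negative value that is exponentially small in $t$. It would also be interesting to reduce the term $2nr$, which now accounts for all but two or four of the hidden nodes.

\section*{A.1. Simple RNN $D_2$ Examples}
For $n=2$ we have $B=5$ and $y_0=0.1$. The maps $f_w$ alone cannot tell the two words below apart, since both give the identity. The network can, because the second word leaves $[-1,2]$ at time $2$.
\[
\begin{array}{c|ccccc|c}
w&s_0&s_1&s_2&s_3&s_4&o_4\\\hline
\op2\op1\cl1\cl2&0.1&0.82&0.564&0.82&0.1&0\\
\op2\cl1\op1\cl2&0.1&0.82&2.1&5.5&23.5&23.4
\end{array}
\]

\section*{A.2. GRU $D_2$ Examples}
On the same words the four-node GRU gives the following outputs, rounded to three places. The first run ends away from $y_0$ but inside the accepting interval $(0,0.2)$. In the second, $v$ freezes at time $2$.
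\[
\begin{array}{c|rrrrr}
w&o_0&o_1&o_2&o_3&o_4\\\hline
\op2\op1\cl1\cl2&0.100&0.813&0.562&0.812&0.061\\
\op2\cl1\op1\cl2&0.100&0.813&-0.064&-0.318&-1.591
\end{array}
\]

\end{document}
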